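# Certifying Seed Sets from Few RR Sets: Thresholds at 1/2 and 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online processing of influence maximization (OPIM) attaches an instance-specific approximation guarantee to a size-$k$ seed set, using random reverse reachable (RR) sets. It bounds the optimum through the marginal gains along the greedy prefixes, which supports the ratio $1-1/e$. An older bound uses only the final seed set and supports $1/2$. Both bounds are vacuous with $k$ or fewer RR sets.

This paper asks how many RR sets *any* method needs to certify a ratio $\alpha$ for a given, nearly optimal greedy solution, when it sees the graph only through RR sets. Suppose that the spreads of the individual nodes sum to at most $L$ times the optimum, where $L$ is a sufficiently large constant. We prove that the answer is $k^{1-\Theta(1/\log L)}$ for $\alpha<1/2$, that it is $\Theta(k/\log k)$ for $1/2<\alpha<1-1/e$, and that it is $\Theta(k)$ for $1-1/e<\alpha<1$. If the greedy order is also given, then the first regime extends to $1-1/e$, and the last is unchanged. The results hold under both the independent cascade and linear threshold models, and they use no complexity assumption.

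**KEYWORDS:** Influence Maximization; Certification; Sample Complexity; Lower Bounds

## 1 INTRODUCTION

Influence maximization [12] seeks $k$ users of a social network whose activation triggers the largest expected cascade. A user who receives a seed set also wants to know how good it is. Tang, Tang, Xiao, and Yuan [20] answer this question with their OPIM algorithms. One collection of RR sets, the *nominators*, selects the seeds and bounds the optimum from above. A second collection, the *judges*, bounds the spread of the seeds from below.

The lower bound on the spread is cheap, since it concerns one fixed set. The upper bound on the optimum is expensive, because any $k$ RR sets can be covered by $k$ nodes, whatever the graph is. Naming $k$ good seeds can be expected to take at least $k$ samples. A guarantee, however, is a single number, and it is unclear whether it should cost as much.

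We separate the two costs by providing the seed set for free. A *certifier* receives the seed set and fresh RR sets, and must report a ratio that is valid with high probability on every input. We measure how many RR sets it needs when the seed set is an exact greedy solution and is nearly optimal. The answer depends on the *redundancy* $L$, which is the sum of all singleton spreads divided by the optimum. Our contributions are as follows, stated here for a large constant $L$.

(1) We give a linear-time certifier that uses $k^{1-\Omega(1/\log L)}$ RR sets. It certifies any ratio below $1/2$ from the seed set, and any ratio below $1-1/e$ from the seeds in greedy order. We show that the order $1/\log L$ of the saving in the exponent is optimal. (Sections 4 and 6.2)

(2) We show that $O(k/\log k)$ RR sets suffice to estimate the linear programming (LP) bound on the optimum, up to any fixed additive error. This bound is never weaker than the limit of the OPIM bound. (Section 5)

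(3) We prove that, without the greedy order, every ratio above $1/2$ needs $\Omega(k/\log k)$ RR sets. The order is therefore worth a polynomial factor. (Section 6.3)

(4) We prove that every ratio above $1-1/e$ needs $\Omega(k)$ RR sets, even with the order. More generally, under the independent cascade model, every coverage instance has blow-ups on which $o(k)$ RR sets cannot improve on the LP bound by a constant factor. (Section 6.4)

Thus the constants $1/2$ and $1-1/e$, which come from two particular upper bounds, are thresholds for all methods based on RR sets.

## 2 PRELIMINARIES

### 2.1 Influence Maximization

Let $G$ be a directed graph on a set $V$ of $n$ nodes, with a probability $p(u,v)$ on each edge. We use the live-edge form of two diffusion models [12].

- *Independent cascade (IC).* Each edge is live independently with its probability.
- *Linear threshold (LT).* Each node $v$ independently keeps at most one incoming edge, and keeps $\langle u,v\rangle$ with probability $p(u,v)$.

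The spread $\sigma(T)$ is the expected number of nodes reachable from $T$ along live edges. A random RR set $R$ consists of the nodes that reach a uniformly random root. By [5],
$$s(T):=\sigma(T)/n=\Pr[R\cap T\ne\emptyset].$$
Write $s(v\mid T)=s(T\cup\{v\})-s(T)$. Let $S^o$ be an optimal size-$k$ set, and let $\mathrm{opt}=s(S^o)$. For $x\in[0,1]^V$, write $x(R)=\sum_{v\in R}x_v$ and $|x|=x(V)$. The LP bound is
$$\mathrm{lp}=\max\{\mathbb E\min(1,x(R)) : x\in[0,1]^V,\ |x|\le k\}.$$

The *redundancy* of an instance is $\sum_v s(\{v\})/\mathrm{opt}=\mathbb E|R|/\mathrm{opt}$. Redundancy at most $L$ implies $\mathbb E|R|\le L$ and $\mathrm{opt}\ge1/L$.

### 2.2 Problem Definition

A *certifier* receives $V$, a size-$k$ seed set $S$, and $\theta$ independent RR sets, and it reports a number. It has no other access to $G$, and its computation is unrestricted. It is *sound* if, for every graph, every seed input, and every fixed $\theta$, the report exceeds $s(S)/\mathrm{opt}$ with probability at most $1/10$.

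A *greedy list* is a sequence $v_1,\dots,v_k$ of distinct nodes in which $v_{i+1}$ maximizes $s(v\mid S_i)$, where $S_i=\{v_1,\dots,v_i\}$. An input is *ideal* if $S=S_k$ comes from a greedy list and $s(S)\ge(1-1/k)\,\mathrm{opt}$.

Let $N_{\rm set}(\alpha,k,L)$ be the infimum of all $N$ for which some sound certifier has the following property: on every ideal input with redundancy at most $L$, it reports at least $\alpha$ with probability at least $2/3$ whenever $\theta\ge N/\mathrm{opt}$. The certifier may depend on $\alpha,k,L$, and must work for all $n$. Define $N_{\rm list}$ in the same way for certifiers that receive the seeds as an ordered list. Soundness is required even when that list is not greedy.

**Theorem 2.1.** *Fix $\alpha\in(0,1)$ and either the IC or the LT model. There are constants $c,C,L_0,k_0>0$, depending only on $\alpha$, such that for all $L\ge L_0$ and $k\ge k_0$:*

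*(i) $c\,k^{1-C/\log L}\log L\le N_{\rm list}\le N_{\rm set}\le Ck\log L$.*

*(ii) If $\alpha<1/2$, then $N_{\rm set}\le C\,k^{1-c/\log L}\log L$. If $\alpha<1-1/e$, the same bound holds for $N_{\rm list}$.*

*Moreover, for each fixed $L\ge L_0$, as $k\to\infty$:*

*(iii) If $1/2<\alpha<1-1/e$, then $N_{\rm set}=\Theta(k/\log k)$.*

*(iv) If $\alpha>1-1/e$, then $N_{\rm set}$ and $N_{\rm list}$ are both $\Theta(k)$.*

**Table 1: RR sets needed to certify $\alpha$, for fixed $L\ge L_0$.**

| Input | $\alpha<1/2$ | $1/2<\alpha<1-1/e$ | $1-1/e<\alpha<1$ |
|---|---|---|---|
| Seed set | $k^{1-\Theta(1/\log L)}$ | $\Theta(k/\log k)$ | $\Theta(k)$ |
| Greedy list | $k^{1-\Theta(1/\log L)}$ | $k^{1-\Theta(1/\log L)}$ | $\Theta(k)$ |

Some restriction on the redundancy is necessary for any saving. When $L\ge k^{\Omega(1)}$, part (i) shows that both complexities are $\Theta(k\log L)$ for every fixed $\alpha$.

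## 3 EXISTING GUARANTEES REVISITED

### 3.1 Bounds from Marginal Gains

For any set $T$, the optimum is at most $s(T)$ plus the sum of the $k$ largest values of $s(v\mid T)$. Leskovec et al. [15] take $T=S$, while Tang et al. [20] minimize over all greedy prefixes. The next lemma is standard; compare [20, Lemma 5.2].

**Lemma 3.1.** *For a greedy list, let $\beta_i=s(v_{i+1}\mid S_i)$. Then $s(v\mid S)\le s(S)/k$ for all $v$, and*
$$\mathrm{opt}\le\mathrm{lp}\le\min_{0\le i<k}\big(s(S_i)+k\beta_i\big)\le\frac{s(S)}{1-1/e}.$$

*Proof.* The gains $\beta_i$ are nonincreasing and sum to $s(S)$, which gives the first claim. For every $T$ and $x$,
$$\mathbb E\min(1,x(R))\le s(T)+\sum_v x_v\,s(v\mid T).\tag{1}$$
This bounds lp by the minimum, which we call $u$. Finally, $\beta_i\ge(u-s(S_i))/k$ for every $i$, so $u-s(S)\le(1-1/k)^ku$. □

By (1), lp is never larger than the prefix bound of [20] evaluated on exact spreads. It can be smaller by a factor approaching $1-1/e$. To see this, take $k+1$ long disjoint cycles whose edges have probability 1, with lengths $(1-1/k)^i/k$ in a suitable unit, for $0\le i\le k$. In that unit every prefix gives the bound 1, whereas $\mathrm{lp}=\mathrm{opt}=1-(1-1/k)^k$.

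### 3.2 Bounds from Samples

Let $\Lambda(T)$ count the sampled RR sets that meet $T$. For $a=\ln(1/\delta)$, put
$$s^{\pm}(T)=\frac{\Lambda(T)\pm\big(\sqrt{2a\Lambda(T)}+2a\big)}{\theta}.\tag{2}$$
These slightly relax the Chernoff intervals of [20, Section 4.2]. For fixed $T$, each of $s^-(T)\le s(T)$ and $s(T)\le s^+(T)$ fails with probability at most $\delta$. If $|T|\le k$ and $\theta\ge C(\eta,\delta)/\mathrm{opt}$, then Chebyshev's inequality puts both within $\eta\cdot\mathrm{opt}$ of $s(T)$ with probability at least $1-\delta$.

Each of our certifiers reports $s^-(S)/\hat U$, where $\hat U$ is an upper confidence bound on opt. In OPIM, $\hat U$ comes from an upper bound on the best coverage of the sample. It is therefore at least $\min(1,k/\theta)$. With exhaustive search, this approach reaches any ratio, as the next lemma shows. Its proof is in Appendix A.

**Lemma 3.2.** *For every fixed $\alpha<1$, all large $k$, and all $L\ge2$, we have $N_{\rm set}=O(k\log L)$.*

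To use fewer than $k$ RR sets, we need a bound on the optimum that does not also bound the best coverage of the sample.

## 4 CERTIFICATION FROM REPETITIONS

### 4.1 Overview

If $k$ nodes cover much of what a set $T$ misses, then some node must soon recur among the RR sets that miss $T$. A long wait for such a repetition therefore bounds the optimum.

Give the RR sets artificial arrival times, with independent exponential gaps of mean 1. Fix an integer $j\ge2$. Let $\tau(T)$ be the first time at which some node has appeared in $j$ RR sets disjoint from $T$. If this does not happen, let $\tau(T)$ be the last arrival time. Put $F(z)=\Pr[\mathrm{Poi}(z)\ge j]$, and define $z^*$ by $(1-F(z^*))^k=\delta$. Our bound is
$$\hat U(T)=s^+(T)+kz^*/\tau(T).\tag{3}$$
In the analysis, we regard the sample as the beginning of an infinite Poisson stream.

### 4.2 Derivation of the Guarantee

**Lemma 4.1.** *For every graph, every $\theta$, and every fixed $T$,*
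$$\Pr[\mathrm{opt}>s(T)+kz^*/\tau(T)]\le\delta.$$

*Proof.* Charge each RR set that meets $S^o$ and misses $T$ to its first node in $S^o$. The charges form $k$ independent Poisson processes, with rates $g_v$ whose sum $g$ is at least $\mathrm{opt}-s(T)$. The stated event implies $g>0$ and $\tau(T)>kz^*/g$, so no node receives $j$ charges by time $kz^*/g$.

The function $1-F$ is the survival function of a Gamma law of shape $j$, and so it is log-concave. Hence the probability is at most
$$\prod_{v\in S^o}\big(1-F(g_vkz^*/g)\big)\le(1-F(z^*))^k=\delta.\qquad□$$

**Lemma 4.2.** *Fix $\eta,\delta\in(0,1/3)$, and let $j=1+\lceil2\eta^{-2}\ln(40La/\eta)\rceil$. If $k$ is large in terms of $\delta$, then $z^*\le ej(a/k)^{1/j}$. Suppose further that the redundancy is at most $L$, that $s(v\mid T)\le\beta$ for all $v$, and that $k\beta\ge\eta\cdot\mathrm{opt}$. If $\theta\ge\max(160,2z^*/\beta)$, then*
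$$\Pr[kz^*/\tau(T)>k\beta/(1-\eta)]\le1/20.$$

*Proof.* We have $F(z^*)=1-\delta^{1/k}\le a/k$. The numbers $F(j-1)$ are positive and tend to $1/2$ as $j\to\infty$, so they are bounded below by an absolute constant. Thus $z^*\le j-1$ for large $k$. It follows that $(z^*/(ej))^j\le e^{-z^*}(z^*)^j/j!\le a/k$, which is the first claim.

Next, $F(z)=\int_0^z y^{j-1}e^{-y}\,dy/(j-1)!$. For $0\le\rho\le1-\eta$, a change of variable gives
$$F(\rho z^*)\le\rho^je^{(1-\rho)z^*}F(z^*)\le\rho\,(\rho e^{1-\rho})^{j-1}\frac ak\le\rho\,e^{-\eta^2(j-1)/2}\,\frac ak .$$

Let $t_0=(1-\eta)z^*/\beta$ and $\rho_v=(1-\eta)s(v\mid T)/\beta$. Then $\sum_v\rho_v\le L\cdot\mathrm{opt}/\beta\le Lk/\eta$. So some node appears $j$ times by time $t_0$ with probability at most $\sum_vF(\rho_vz^*)\le1/40$. Since $t_0\le\theta/2$, the last arrival precedes $t_0$ with probability at most $4/\theta\le1/40$. □

**Putting It Together (proof of Theorem 2.1(ii)).** Choose $\eta$ small in terms of $\alpha$, and set $\delta=\eta/400$. Then $j=O(\log L)$. All the conditions on $\theta$ hold once
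$$\theta\ge C\,j\,k^{1-1/j}/\mathrm{opt}.$$

Given a set, use $\hat U=\hat U(S)$. Given a list, minimize $\hat U(S_i)$ over $i=k$ and the multiples $i\le k$ of $\lfloor\eta k\rfloor$. There are at most $4/\eta$ such indices. By Lemma 4.1 and a union bound, both certifiers are sound.

Now consider an ideal input. For the first certifier, apply Lemma 4.2 with $T=S$ and $\beta=s(S)/k$. With probability at least $0.9$, we get $\hat U\le(2+O(\eta))s(S)$, and the report is at least $1/2-O(\eta)$.

For the second certifier, let $i$ attain the minimum in Lemma 3.1, and let $i'\ge i$ be the first index examined. Then $s(S_{i'})\le s(S_i)+\eta k\beta_i$, and all marginal gains given $S_{i'}$ are at most $\beta_i$. Apply Lemma 4.2 with $T=S_{i'}$ and $\beta=\beta_i+\eta\cdot\mathrm{opt}/k$. With probability at least $0.9$, we get $\hat U\le(1+O(\eta))s(S)/(1-1/e)$, and the report is at least $1-1/e-O(\eta)$. □

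**Time Complexity.** Once $z^*$ is known, each prefix takes one scan of the sample with one counter per node. For fixed $\alpha$, the time is linear in the input size.

## 5 TIGHTENED GUARANTEES FROM TREE COUNTS

Section 4 relies on the seeds to remove all nodes with large marginal gains. This section estimates lp with no help from the seeds.

**Theorem 5.1.** *Fix $L$ and $\varepsilon>0$. For all large $k$, there is a sound certifier with the following property. For every graph with redundancy at most $L$ and every seed set $S$, it reports at least $s(S)/\mathrm{lp}-\varepsilon$ with probability at least $2/3$, using $O(k/\log k)$ RR sets.*

Together with Lemma 3.1, this gives the upper bound in Theorem 2.1(iii).

### 5.1 Approximating the LP by Trees

Fix an integer $f$. In this section, a *measure* is a nonnegative weighting $\nu$ of the sets of size at most $f$, with total weight at most 1. Define $\deg_\nu(v)=\sum_{R\ni v}\nu(R)$ and
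$$\Psi_\ell(\nu)=\min_{x\in[0,1]^V}\Big(\sum_R\nu(R)\,(1-x(R))_++\ell|x|/k\Big).$$
This is the Lagrangian form of the problem of minimizing the uncovered weight.

A *tree* $\mathcal T$ is a bipartite tree with *set vertices* $1,\dots,t$, where $t=t(\mathcal T)\ge1$, and with some *node vertices*. Let $|\mathcal T|$ be its total number of vertices, and put
$$h_{\mathcal T}(R_1,\dots,R_t)=\prod_{\text{node vertices }u}\Big|\bigcap_{i\sim u}R_i\Big|,\qquad
\hom_{\mathcal T}(\nu)=\sum_{R_1,\dots,R_t}h_{\mathcal T}(R_1,\dots,R_t)\prod_i\nu(R_i).$$

**Lemma 5.2.** *Fix $f,H\ge1$ and $\ell,\varepsilon\in(0,1]$. There are finitely many trees and coefficients $c_{\mathcal T}$ such that, for all $k$, all $V$, and all measures with degrees at most $H/k$,*
$$\Big|\Psi_\ell(\nu)-\sum_{\mathcal T}c_{\mathcal T}\,k^{t(\mathcal T)-1}\hom_{\mathcal T}(\nu)\Big|\le\varepsilon.$$

*Proof.* We show that a bounded number of gradient steps approximates $\Psi_\ell$, and that trees can simulate these steps.

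Define two operators between functions of sets and functions of nodes:
$$(Ag)(v)=k\sum_{R\ni v}\nu(R)g(R),\qquad(\Sigma y)(R)=\sum_{v\in R}y(v).$$
They increase the supremum norm by factors of at most $H$ and $f$, respectively. A *monomial* is a function built from the constant 1 using $A$, $\Sigma$, and products. If $g$ is a monomial on sets, then expanding it gives $\sum_R\nu(R)g(R)=k^{t-1}\hom_{\mathcal T}(\nu)$ for a tree $\mathcal T$.

Call a function *tame* if fixed linear combinations of monomials approximate it arbitrarily well, uniformly over its argument and over all admissible $(k,V,\nu)$. Tame functions are uniformly bounded, and they are closed under $A$, $\Sigma$, sums, and products. By the Weierstrass theorem, a continuous function of finitely many tame functions is tame.

Let $\eta=\varepsilon/3$ and $\phi(z)=\eta\ln(1+e^{(1-z)/\eta})$. Then $0\le\phi(z)-(1-z)_+\le\eta$, $-1\le\phi'\le0$, and $0\le\phi''\le1/\eta$. Consider
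$$J(x)=k\sum_R\nu(R)\phi(x(R))+\ell|x|.$$
Since $y(R)^2\le f\sum_{v\in R}y_v^2$ for every vector $y$, the Hessian of $J$ has norm at most $M=fH/\eta$. A minimizer $x^*\in[0,1]^V$ satisfies $\|x^*\|_2^2\le|x^*|\le J(0)/\ell\le2k/\ell$.

Start from $x^0=0$ and take projected gradient steps:
$$x^{i+1}=\mathrm{clip}_{[0,1]}\Big(x^i-\big(\ell+A\,\phi'(\Sigma x^i)\big)/M\Big).$$
Each iterate is tame. For a convex function with $M$-Lipschitz gradient, this method satisfies $J(x^i)-J(x^*)\le M\|x^0-x^*\|_2^2/(2i)$ [4, Theorem 3.1]. Hence the iterate $x$ after $\lceil M/(\ell\eta)\rceil$ steps has $|J(x)/k-\Psi_\ell(\nu)|\le2\eta$.

Let $d_v=(A1)(v)=k\deg_\nu(v)$. If $d_v\le\ell$, then the gradient at $v$ is never negative, so $x_v=0$. Therefore
$$J(x)/k=\sum_R\nu(R)\Big(\phi(x(R))+\ell\sum_{v\in R}\frac{x_v}{\max(d_v,\ell)}\Big).$$
The function in parentheses is tame. Approximating it within $\eta$ proves the lemma. □

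### 5.2 Estimating the Trees

A *sample from $\nu$* equals $R$ with probability $\nu(R)$, and is *void* otherwise. Set $h_{\mathcal T}=0$ if any of its arguments is void.

**Lemma 5.3.** *Suppose that $\nu$ has degrees at most $p$. Take $t$ independent batches of $b\ge1/p$ samples each, and average $p^{1-t}h_{\mathcal T}$ over all tuples with one entry from each batch. This estimator has mean $p^{1-t}\hom_{\mathcal T}(\nu)$ and variance at most $(2f^2)^{|\mathcal T|}p$.*

*Proof.* The mean is immediate. Consider two tuples that share exactly $c\ge1$ entries. If $h_{\mathcal T}$ is nonzero on both, then their $2t-c$ samples must intersect along the edges of a fixed spanning tree. A fresh sample meets a given set of size at most $f$ with probability at most $fp$. So this event has probability at most $(fp)^{2t-c-1}$.

Since $h_{\mathcal T}\le f^{|\mathcal T|-t}$, the covariance of the two terms is at most $f^{2|\mathcal T|}p^{1-c}$. Disjoint tuples are independent. The variance is thus at most
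$$\sum_{c\ge1}\binom tc b^{-c}f^{2|\mathcal T|}p^{1-c}\le2^tf^{2|\mathcal T|}p.\qquad□$$

It remains to remove the degree restriction. This step determines the sample size $k/\log k$.

**Lemma 5.4.** *Fix $f$ and $\ell,\varepsilon\in(0,1]$. From $O(k/\log k)$ samples, one can estimate $\Psi_\ell(\nu)$ within $4\varepsilon$ with probability $1-o(1)$, uniformly over all measures $\nu$.*

*Proof.* Put $H=(9f/\varepsilon)^2$, $B=(\gamma\ln k)^2$, and $p=B/k$, where the constant $\gamma>0$ is chosen last. Assume $B\ge H$.

*Step 1: remove very large degrees.* Draw $\lceil2\ln k/p\rceil=O(k/\log k)$ samples, and let $W$ be their union. At most $f/p$ nodes have degree above $p$, and each is missed with probability at most $k^{-2}$. So $W$ contains all of them with probability $1-o(1)$. Condition on such a $W$.

Let $\nu_1$ be the restriction of $\nu$ to the sets that miss $W$. We can sample from $\nu_1$, and its degrees are at most $p$. Setting $x=1$ on $W$ shows that
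$$0\le\Psi_\ell(\nu)-\Psi_\ell(\nu_1)\le|W|/k=o(1).$$

*Step 2: damp the remaining degrees.* Let $r=\lceil\sqrt{B/H}\rceil$, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and define the polynomial
$$Q(y)=\frac{1-\mathsf T_r(1-2y)}{2r^2y}.$$
Its degree is $r-1$, and the absolute values of its coefficients sum to at most $\mathsf T_r(3)\le6^r$. For $y=\sin^2\varphi$, it is the Fejér kernel
$$Q(y)=\frac{\sin^2r\varphi}{r^2\sin^2\varphi}=\frac1{r^2}\sum_{0\le i,i'<r}\cos\big(2(i-i')\varphi\big).$$
On $[0,1]$ we therefore have $0\le Q\le1$, $yQ(y)\le r^{-2}$, and $Q(y)\ge1-2r^2y$.

Put $y_v=\deg_{\nu_1}(v)/p$ and $\nu_2(R)=\nu_1(R)\prod_{v\in R}Q(y_v)$. The degrees of $\nu_2$ are at most $p/r^2\le H/k$. At most $fk/\sqrt H$ nodes have $\deg_{\nu_1}(v)>\sqrt H/k$, and every other node has $Q(y_v)\ge1-8/\sqrt H$. Setting $x=1$ on the former nodes gives
$$0\le\Psi_\ell(\nu_1)-\Psi_\ell(\nu_2)\le9f/\sqrt H=\varepsilon.$$

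*Step 3: expand and estimate.* Apply Lemma 5.2 to $\nu_2$. By Newton's identities, for all $|R|\le f$ the product $\prod_{v\in R}(1-z_v)$ is one fixed polynomial in the power sums $\sum_{v\in R}z_v^i$, $1\le i\le f$. Substitute $z_v=1-Q(y_v)$. The damping factor becomes a linear combination of products of at most $f$ sums $\sum_{v\in R}y_v^d$, with $d\le fr$ and with total absolute coefficient $e^{O(r)}$.

Inserting one such sum at a set vertex amounts to attaching a node vertex with $d$ pendant set vertices and multiplying by $p^{-d}$. The approximation to $\Psi_\ell(\nu_2)$ thus takes the form
$$\sum_{\mathcal T}c'_{\mathcal T}\,p^{1-t(\mathcal T)}\hom_{\mathcal T}(\nu_1),\qquad|\mathcal T|\le Cr,\qquad\sum_{\mathcal T}|c'_{\mathcal T}|\le B^Ce^{Cr}.$$
Here $C$ depends on $f,\ell,\varepsilon$ but not on $\gamma$.

Estimate all the terms by Lemma 5.3, from $O(r)$ shared batches of size $\lceil1/p\rceil$. This takes $O(r/p)=O(k/\log k)$ samples. By the triangle inequality, the standard deviation of the sum is at most $B^Ce^{C'r}\sqrt{B/k}$, where $C'$ is also independent of $\gamma$. Since $r\le2\gamma\ln k$, choosing $\gamma=1/(8C')$ makes this $o(1)$. Chebyshev's inequality completes the proof. □

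**Putting It Together (proof of Theorem 5.1).** Assume that $1/\varepsilon$ is an integer, and let $f=\lceil L/\varepsilon\rceil$. Let $\nu$ be the law of an RR set, restricted to sizes at most $f$. By LP duality, and because $\Psi_\ell\le1$,
$$\mathrm{lp}_f:=1-\max_{0\le\ell\le1}\big(\Psi_\ell(\nu)-\ell\big)$$
is the LP value when all larger RR sets count as covered. Hence $\mathrm{lp}\le\mathrm{lp}_f\le\mathrm{lp}+\Pr[|R|>f]$.

Since $\Psi_\ell$ is nondecreasing in $\ell$, restricting $\ell$ to $\{\varepsilon,2\varepsilon,\dots,1\}$ lowers the maximum by at most $\varepsilon$. Lemma 5.4 then yields $\hat U\in[\mathrm{lp}_f,\mathrm{lp}_f+9\varepsilon]$ with probability $1-o(1)$ on every graph. Report $s^-(S)/\hat U$ with $\delta=1/20$, or report 0 if there are too few samples or $\hat U\le0$. This certifier is sound.

If the redundancy is at most $L$, then $\hat U\le\mathrm{lp}+10\varepsilon$ and $\mathrm{lp}\ge1/L$. Rescaling $\varepsilon$ proves the theorem. □

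**Discussion.** Dynamic programming on the trees evaluates the estimator in $\mathrm{poly}(k)$ arithmetic operations. The constants from Lemma 5.2 are very large, however. Theorem 5.1 locates the limit of certification, and we do not propose it as a practical method.

## 6 LOWER BOUNDS

### 6.1 Overview

Each lower bound constructs two priors on instances. Under the *good* prior, the input is ideal. Under the *bad* prior, the optimum is much larger. Few samples cannot tell the two apart.

We describe an instance by the law $P$ of a random subset $A$ of a finite *core*. We call $P$ a *walk law* if $A$ is the set of nodes visited by a terminating Markov chain with acyclic transitions. The chain is allowed not to start at all. The graph $G_m(P)$ adds $m$ sink nodes to the core.

- *IC, for any $P$.* Assign subsets to the sinks in proportions tending to $P$, and permute the sinks uniformly at random. Join each subset to its sink by edges of probability 1.
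- *LT, for a walk law $P$.* Give each sink incoming edges weighted by the starting probabilities. For each transition $u\to v$, add the edge $\langle v,u\rangle$ with the transition probability.

Let $m\to\infty$ with everything else fixed. Then $s(T)\to\Pr[A\cap T\ne\emptyset]$ uniformly over $|T|\le k$, and $\mathbb E|R|\to1+\mathbb E|A|$. Any fixed number of RR sets approaches, in total variation, independent draws from $P$ tagged with independent uniform sinks. We may therefore compute with $P$ itself.

**Lemma 6.1.** *Fix $0<\alpha'<\alpha$. There is $C=C(\alpha,\alpha')$ with the following property. Fix a seed input $S$ in the core, a number $b>0$, and two finitely supported priors on laws. Suppose that:*

- *$s(S)<\alpha'b$ with probability at least $0.99$ under the good prior;*
- *$\mathrm{opt}>b$ with probability at least $0.99$ under the bad prior;*
- *the two distributions of $\theta+\lceil C/b\rceil$ draws are within total variation distance $1/3$.*

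*Then, for large $m$, every sound certifier with $\theta$ RR sets reports at least $\alpha$ with probability at most $1/2$ under the good prior.*

*Proof.* Consider the event that the report is at least $\alpha$ and that $S$ covers at most a fraction $(\alpha+\alpha')b/2$ of the extra draws. For large $C$, Chebyshev's inequality shows that this fraction test distinguishes $s(S)\le\alpha'b$ from $s(S)\ge\alpha b$ with error at most $0.01$.

When $\mathrm{opt}>b$, a valid report of at least $\alpha$ implies $s(S)\ge\alpha b$. So the event has probability at most $0.12$ under the bad prior. Under the good prior, the report is then at least $\alpha$ with probability at most $0.12+1/3+0.02+o(1)<1/2$. □

In particular, suppose that with probability at least $0.9$ the good input is ideal, has redundancy at most $L$, and satisfies $\theta\cdot\mathrm{opt}\ge N$. Then the corresponding complexity is at least $N$, because $0.9\cdot\frac23>\frac12$.

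We also use two standard facts from moment matching, which are proved in Appendix A. Write $\pi_j(z)=e^{-z}z^j/j!$.

**Lemma 6.2.** *Let $z$ lie at distance $d>0$ from an interval $I$. There are $w_0,\dots,w_D\in I$ and reals $a_i$ such that $q(z)=\sum_ia_iq(w_i)$ for all polynomials $q$ of degree at most $D$, and $\sum_i|a_i|=\mathsf T_D(1+2d/|I|)$.*

**Lemma 6.3.** *Let $\rho$ be a signed measure on $[0,\bar w]$ with total absolute mass at most 2, whose moments of orders $j_0,\dots,D$ vanish. If $\xi=2e\lambda\bar w/D\le1/2$, then*
$$\sum_{j\ge j_0}\Big|\int\pi_j(\lambda w)\,d\rho(w)\Big|\le2\xi^D.$$

In Sections 6.2 and 6.3, a law is specified by weights with total $Z$. We *Poissonize* by letting each outcome occur a Poisson number of times, with mean $\lambda$ times its weight. In random order, these occurrences are $\mathrm{Poi}(\lambda Z)$ independent draws. If this number is at least $\theta'$ with probability $1-o(1)$, then a distance bound for the Poisson counts holds for $\theta'$ draws, up to an additive $o(1)$.

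### 6.2 Every Positive Ratio

We prove the lower bound in Theorem 2.1(i). Let $h=\lceil8/\alpha\rceil$ and $D=\lfloor\log_{4h}(L/3)\rfloor$, and take $L_0$ large enough that $D\ge2$. Apply Lemma 6.2 with $I=[0,1]$ and $z=h$. Since $\sum_ia_i=1$, we have
$$\kappa:=\sum_i(a_i)_+=1+\sum_i(-a_i)_+\le(4h)^D\le L/3.$$

**Construction.** The random set $A$ is a single node, drawn in proportion to its weight. The seeds $v_1,\dots,v_k$ have weights $3-i/k$. There are $K=\lceil2\kappa k\rceil$ further nodes with independent weights.

- Under the good prior, a weight is $w_i$ with probability $(a_i)_+/\kappa$.
- Under the bad prior, it is $h$ with probability $1/\kappa$, and $w_i$ with probability $(-a_i)_+/\kappa$.

**The Gap.** Under the good prior, $v_1,\dots,v_k$ is the unique greedy list and is optimal. The redundancy tends to at most $2+K/k<L$.

The two weight distributions share their first $D$ moments. So $Z$ has the same mean $\bar Z\ge2k$ under both priors, and its variance is at most $h\bar Z$. Thus $Z/\bar Z\in[0.95,1.05]$ with probability $1-o(1)$, uniformly in $L$. Under the bad prior, at least $k$ nodes have weight $h$ with probability $1-o(1)$. The first two conditions of Lemma 6.1 therefore hold with $b=0.9hk/\bar Z$ and $\alpha'=\alpha/2$.

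**Indistinguishability.** Set $\xi=\frac12(10K)^{-1/D}$ and $\lambda=\xi D/(2eh)$. By Lemma 6.3 with $j_0=0$, the two distributions of Poisson counts are within distance $K\xi^D\le1/10$.

Since $K\le3(4h)^Dk$, we have $\lambda k=\Omega(Dk^{1-1/D})$, which tends to infinity. Take $\theta=\lfloor\lambda\bar Z/4\rfloor$. Then $\theta+\lceil C/b\rceil\le\lambda\bar Z/2$ for large $k$, so Lemma 6.1 applies. With probability $1-o(1)$, the good instance has
$$\theta\cdot\mathrm{opt}=\Omega(\lambda k)=\Omega(Dk^{1-1/D}).$$
As $D=\Theta(\log L)$, this proves the bound. □

### 6.3 Ratios above 1/2 without the Order

We prove the lower bound in Theorem 2.1(iii). Fix a large integer $M$, and put $\gamma=1/M$.

**Construction.** The core has $k$ disjoint components, each with one seed and $M$ *rivals*. A walk starts at a node drawn in proportion to its weight. The seed has weight $w\ge1$, and each rival has weight $1-\gamma$.

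A walk stops when it is at a rival. From a seed, it stops with probability $\gamma$, and otherwise it moves to a rival in the same component. In a *spread* component, that rival is chosen uniformly each time. In a *tied* component, it is always the same rival, chosen uniformly when the instance is drawn.

Let $D=\lceil2\log_2k\rceil$ and $h=8M$. Apply Lemma 6.2 with $I=[h,h+hD^2]$ and $z=1$. Then $\sum_i|a_i|\le\mathsf T_D(1+2/D^2)\le\cosh2<4$. With $c_i=a_i/w_i^2$, we obtain
$$\sum_ic_iw_i^j=1\quad(2\le j\le D),\qquad\sum_i|c_i|w_i\le\gamma/2.\tag{4}$$

Let $\kappa=1+\sum_i|c_i|$. Under both priors, each component independently has $w=1$ with probability $1/\kappa$, and $w=w_i$ with probability $|c_i|/\kappa$. Only the types differ.

| Seed weight | Good prior | Bad prior |
|---|---|---|
| $1$ | spread | tied |
| $w_i$ with $c_i>0$ | tied | spread |
| $w_i$ with $c_i<0$ | spread | tied |

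**The Good Input Is Ideal.** We claim that any $j$ nodes of a good component cover weight at most $w+j-1$, and strictly less if $j\ge1$ and all of them are rivals.

- For $j=0$, the claim holds because $w\ge1$.
- The seed and $j-1$ rivals cover $w+(j-1)(1-\gamma)$.
- In a tied component $w\ge8M$, so $j$ rivals cover at most $(1-\gamma)(w+j)<w+j-1$.
- In a spread component, $j$ rivals cover $j(1-\gamma)(1+\gamma w)$. This is below $w+j-1$ at $j=1$ and at $j=M$, and hence for all $j$ in between.

Summing over the components shows that the seed set $S$ is optimal. Before its seed is selected, a rival has a smaller gain than that seed. Afterwards its gain is $1-\gamma$, which is smaller than the gain of every remaining seed. So the greedy algorithm selects $S$. The redundancy tends to at most $3M$.

**The Gap.** Let $W$ be the total weight of the seeds, so that $Z=W+(M-1)k$. All weights are $O(\log^2k)$. By (4) and Chebyshev's inequality, with probability $1-o(1)$ we have $k\le W\le(1+\gamma)k$, and at least $(1-\gamma)k$ seeds have weight 1. In that case $1/M\le s(S)\le(1+\gamma)/M$.

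Under the bad prior, the tied rival of each unit-weight seed covers weight $2(1-\gamma)$. Hence
$$\mathrm{opt}>b:=2(1-\gamma)^2/(M+1).$$
The ratio of $(1+\gamma)/M$ to $b$ tends to $1/2$ as $M\to\infty$. Fix $M$ so that this ratio is below $\alpha$, and take $L_0>3M$.

**Indistinguishability.** After Poissonization, the components are independent. Walks that start at rivals have the same law under both priors. Suppose that $j$ walks start at the seed. The joint law of their outcomes depends only on $j$ and the type; call it $\mu_j^{\rm spread}$ or $\mu_j^{\rm tied}$. These two laws agree for $j\le1$, because the tied rival is uniform.

Put $\rho=(\delta_1-\sum_ic_i\delta_{w_i})/\kappa$, where $\delta_w$ is the point mass at $w$. The good and bad laws of the walks from one seed differ by
$$\sum_{j\ge2}\Big(\int\pi_j(\lambda w)\,d\rho(w)\Big)\big(\mu_j^{\rm spread}-\mu_j^{\rm tied}\big).$$
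Choose $\lambda=D/(4eh(1+D^2))=\Theta(1/\log k)$. By (4) and Lemma 6.3 with $j_0=2$, the distance over all components is at most $2k\cdot2^{-D}\le2/k$.

Lemma 6.1 now applies with $\theta=\lfloor\lambda k/4\rfloor$. Since $\mathrm{opt}\ge1/M$, we conclude that $N_{\rm set}=\Omega(k/\log k)$. □

**Discussion.** A few heavy seeds imitate the repetitions that many strong rivals would cause. The greedy order lists the heavy seeds first and so exposes them. This explains why the construction does not affect the list certifier of Section 4.

### 6.4 Ratios above 1 − 1/e

Let $P$ be a law on subsets of $\{1,\dots,d\}$. Fix a budget $k'\le d$, and let $\mathrm{opt}_0>0$ and $\mathrm{lp}_0$ be the optimum and the LP value for this budget. The *blow-up* $P^K$ draws $A$ from $P$ and replaces each $t\in A$ by one of $K$ copies of $t$, uniformly and independently.

With budget $k'K$, the blow-up has the same optimum and the same LP value. For the LP, this follows from Jensen's inequality. For the optimum, a set containing a fraction $x_t$ of the copies of each $t$ has coverage
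$$\mathbb E\Big[1-\prod_{t\in A}(1-x_t)\Big].\tag{5}$$
This function is convex when mass is moved between two coordinates. So it has a maximizer with at most one fractional coordinate [2], and with none if $|x|$ is an integer.

**Theorem 6.4.** *Fix $P$, $k'$, and $\alpha>\mathrm{opt}_0/\mathrm{lp}_0$. There are an integer $q$ and a constant $c>0$ with the following property. Let $k$ be large, let $K$ be the largest multiple of $q$ with $k'K\le k$, and let $m$ be large. For every seed list in the core, every sound certifier with at most $ck$ RR sets of $G_m(P^K)$ reports at least $\alpha$ with probability at most $1/2$. This holds under IC for every $P$, and under LT for every walk law $P$.*

*Proof.* Choose a rational optimal LP solution $x$ for $P$, with common denominator $q$. Such a solution exists because the constraints of the LP have integer coefficients. If $P$ is a walk law, number its nodes so that walks are increasing.

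The good prior is $P^K$ itself. For the bad prior, independently for each $t$, draw a uniformly random coloring of the copies of $t$ by $\mathbb Z_q$ with equal color classes. Call the whole coloring $\chi$.

Given $A=\{t_1<\dots<t_r\}$, put $o_i=q\sum_{i'<i}x_{t_{i'}}$. Draw $z\in\mathbb Z_q$ uniformly, and replace each $t_i$ by a uniform copy of color $z-o_i$. If $P$ is a walk law, then so is this law, because a step from $t$ simply subtracts $qx_t$ from the color.

For each $t$, select the copies with colors $0,\dots,qx_t-1$. This selects at most $k$ nodes. They meet the sample exactly when $z$ lies in one of the consecutive intervals $[o_i,o_i+qx_{t_i})$ modulo $q$, which has probability $\min(1,x(A))$. So every bad law has $\mathrm{opt}\ge\mathrm{lp}_0$. In contrast, $s(S)\le\mathrm{opt}_0+k'q/K$ under $P^K$.

It remains to bound the distance. Let $\mathcal L_\chi$ be the likelihood ratio of one bad draw with respect to $P^K$. For two independent colorings $\chi,\chi'$, write the fraction of copies of $t$ with colors $(z,z')$ as $(1+\Delta_t(z,z'))/q^2$. Let $\Delta=\max_{t,z,z'}|\Delta_t(z,z')|\le q$. Then
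$$\mathbb E_{P^K}[\mathcal L_\chi\mathcal L_{\chi'}]=\mathbb E_A\,\frac1{q^2}\sum_{z,z'}\prod_i\big(1+\Delta_{t_i}(z-o_i,z'-o_i)\big)\le1+(2q)^d\Delta^2.$$
Here the linear terms vanish because each $\Delta_t$ sums to zero.

Hoeffding's inequality for sampling without replacement gives $\Pr[K\Delta^2\ge y]\le2dq^2e^{-2y/q^3}$. The chi-squared divergence for $\theta'$ draws is at most
$$\mathbb E\exp\big((2q)^d\theta'\Delta^2\big)-1.$$
By the tail bound, this is at most $1/4$ when $\theta'/K$ is below a suitable constant. The total variation distance is then at most $1/4$. Apply Lemma 6.1 with $b$ slightly below $\mathrm{lp}_0$. □

On these blow-ups, Theorem 5.1 certifies every ratio below $\mathrm{opt}_0/\mathrm{lp}_0$ for an optimal seed set. So the LP bound is exactly the limit of what $o(k)$ RR sets can establish on each of them.

**Putting It Together (proof of Theorem 2.1(iv)).** Take integers $k',g\ge2$, and let $d=k'g$. Let $P$ include each element independently with probability $1/k'$. This is a walk law, and $\mathrm{opt}_0=1-(1-1/k')^{k'}$. Since $|A|$ has mean $g$ and variance at most $g$, the solution $x_t=1/g$ gives $\mathrm{lp}_0\ge1-1/\sqrt g$. For $\alpha>1-1/e$, we can thus fix $k'$ and $g$ with $\mathrm{opt}_0/\mathrm{lp}_0<\alpha$.

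Under $P^K$, if fractions $x_{t'}$ are already selected, the gain of a new copy of $t$ is
$$\frac1{k'K}\prod_{t'\ne t}(1-x_{t'}/k').$$
The greedy algorithm therefore takes all copies of one element before it starts another. By symmetry and the remark after (5), the result is optimal. For large $m$, a greedy list of $G_m(P^K)$ is also a greedy list of $P^K$, so it is ideal. The redundancy is below $2(g+1)$, and $\mathrm{opt}>1/2$.

Theorem 6.4 gives $N_{\rm list}=\Omega(k)$, and Lemma 3.2 gives the matching upper bound. This completes the proof of Theorem 2.1. □

## 7 RELATED WORK

Kempe et al. [12] introduce influence maximization, and Borgs et al. [5] introduce RR sets. IMM [21] and OPIM-C [20] find a $(1-1/e-\varepsilon)$-approximation with $O(k\log n/(\varepsilon^2\,\mathrm{opt}))$ RR sets in expectation. Seddighin [19] and Zhang [26] remove the factor $k$ from the running time. Sadeh et al. [18] bound the number of forward simulations, and Kehne [11] proves sample lower bounds for approximately solving maximum coverage. These works concern finding seeds. Their lower bounds do not address certifying seeds that are already given.

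Instance-specific upper bounds are developed by Leskovec et al. [15], Tang et al. [20], Balkanski et al. [3], and Zhang et al. [25]. Applied to the coverage function of a sample, any such bound is at least $\min(k,\theta)$. We know of no earlier nontrivial certificate from $o(k)$ RR sets, and no earlier sample thresholds for certification. Feige [7] shows that $1-1/e$ is a computational threshold for maximum coverage, whereas ours is information-theoretic.

Several of our tools come from other areas.

- Collision statistics with cost $k^{1-1/j}$ appear in Rényi entropy estimation [1].
- Poisson moment matching and Chebyshev approximation underlie the results of [17, 22, 23] on support size, including the rate $k/\log k$. Kong and Valiant [13] estimate the best achievable prediction error from too few samples to attain it.
- Local algorithms for covering LPs appear in [14]. Yoshida [24] shows that an LP is the limit of constant-query algorithms for bounded-degree constraint satisfaction.
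- Dell et al. [6] relate tree counts to fractional isomorphism, and Kapralov et al. [10] estimate matching size from random edges.
- Step 1 of Lemma 5.4 resembles the small sets of preselected seeds in [8, 26].
- The second-moment argument in Theorem 6.4 follows the pattern used for planted partitions [16], with the concentration inequality of [9].

## 8 CONCLUSION

This paper determines how far the sample cost of OPIM's guarantees can be reduced when a nearly optimal greedy solution is given. For bounded redundancy, polynomially fewer than $k$ RR sets certify any ratio below $1/2$, and the greedy order extends this to any ratio below $1-1/e$. In the worst case, neither constant can be raised. Without the order, the saving between the two constants is exactly logarithmic.

Three questions remain. We do not determine the complexity at the two thresholds themselves. Our bounds in Theorem 2.1(iii) and (iv) are not shown to be tight in $L$. Finally, our hard graphs have $n$ much larger than $k$, and our lower bounds do not cover certifiers that inspect the graph directly.

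## A PROOFS

**Proof of Lemma 3.2.** Let $\Lambda^*=\max_{|T|\le k}\Lambda(T)$. Obtain $\hat U$ by substituting $\Lambda^*$ into the formula for $s^+$ in (2), with $\delta=1/20$. Since $\Lambda^*\ge\Lambda(S^o)$, the certifier is sound.

Fix a small $\eta>0$. Call $v$ *heavy* if $s(\{v\})\ge\eta^2\mathrm{opt}/(20Lk)$, and *light* otherwise. There are at most $20L^2k/\eta^2$ heavy nodes, and so at most $(20eL^2/\eta^2)^k$ sets of at most $k$ heavy nodes. Let $\theta\ge Ck\log L/\mathrm{opt}$ for a large constant $C=C(\eta)$. By the Chernoff and union bounds, with probability at least $0.95$ each of these sets covers at most $(1+\eta)\theta\cdot\mathrm{opt}$ samples.

For the light nodes, let $X_v=\Lambda(\{v\})$. Then
$$\mathbb E\sum_{v\text{ light}}X_v(X_v-1)\le\theta^2\sum_{v\text{ light}}s(\{v\})^2\le\frac{(\eta\theta\cdot\mathrm{opt})^2}{20k}.$$
Note that $X_v\le1+\sqrt{X_v(X_v-1)}$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.95$ any $k$ light nodes cover at most $k+\eta\theta\cdot\mathrm{opt}$ samples.

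On both events, $\Lambda^*\le(1+3\eta)\theta\cdot\mathrm{opt}$. So on an ideal input, the report is at least $1-1/k-O(\eta)$ with probability at least $0.85$. □

**Proof of Lemma 6.2.** Map $I$ affinely onto $[-1,1]$ so that $z$ goes to $1+2d/|I|$. Let the $w_i$ correspond to the $D+1$ extreme points of $\mathsf T_D$, and let $a_i$ be the value at $z$ of the $i$-th Lagrange basis polynomial. The first claim is Lagrange interpolation.

The signs of the $a_i$ alternate, and they agree with the values $\pm1$ of $\mathsf T_D$ at the extreme points. Interpolating $\mathsf T_D$ itself gives the second claim. □

**Proof of Lemma 6.3.** Expand
$$\pi_j(z)=\sum_{t\ge j}(-1)^{t-j}\binom tj\frac{z^t}{t!}.$$
For $j\ge j_0$, the terms with $t\le D$ integrate to zero. Since $\sum_j\binom tj=2^t$ and $t!\ge(t/e)^t$, the remaining terms contribute at most
$$2\sum_{t>D}\frac{(2\lambda\bar w)^t}{t!}\le2\sum_{t>D}\xi^t\le2\xi^D.\qquad□$$
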